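# Self-Distillation Learns the Bayes Filter, Loss Minimization Does Not: Koopman Modes in Joint-Embedding Predictive Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint-Embedding Predictive Architectures (JEPAs) cluster time series by dynamical regime. This has been explained by identifying the teacher with the online encoder and studying the minimizers of the resulting loss. We prove that, once regimes can switch, training with a teacher and minimizing the loss lead to opposite representations.

For a hidden Markov process with slowly switching regimes, we study gradient flow with a trained, near-identity linear predictor and an exponential moving average (EMA) teacher of any rate. From a small generic initialization, the encoder converges exponentially to an invertible linear image of the exact Bayes filter, and the predictor converges to the transition matrix in that basis. Neither reversibility nor a regularizer is needed. More generally, the initial gain of the predictor is a sharp cutoff that selects the slowly decaying Koopman modes, oscillatory ones included. A periodically copied teacher learns these modes without any slowness assumption.

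In contrast, take any mixing process of this kind with continuous emissions, any penalty on the embedding distribution, and uniformly Lipschitz predictors. As the context grows, every near-minimizer of the penalized loss loses all dependence on the present regime that a Lipschitz read-out can detect. Moreover, every encoder has a twin whose latent trajectory has the same law and is independent of the regimes. No objective based on that law can therefore single out what self-distillation learns.

## 1 Introduction

Self-supervised learning builds representations from unlabeled data. A JEPA does so by predicting the embedding of a future input from the embedding of the present one (LeCun 2022). A constant encoder solves this task perfectly, and two remedies are in common use. *Self-distillation* takes the target from a teacher that follows the encoder and receives no gradient (Grill et al. 2020). *Regularization* dispenses with the teacher and penalizes degenerate embedding distributions (Bardes et al. 2022; Balestriero and LeCun 2025).

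Ruiz-Morales et al. (2025) observed that a self-distilled JEPA groups time series by regime. They showed that, if regimes never switch and the teacher is identified with the encoder, the regime indicators are Koopman invariants with zero loss. They left open what happens when regimes change, whether decaying and oscillating modes are learned, and what the EMA contributes. These questions share a root. What does self-distillation compute, and could minimizing a loss compute the same thing?

For symmetric problems the two approaches largely agree. Tang et al. (2023) showed that self-prediction with an optimal predictor increases a spectral objective when the transition matrix is symmetric. They noted that partial observability calls for a finer analysis. Arbel et al. (2026) proved convergence of a symmetrized stop-gradient flow and gave an explicit objective that recovers the same subspaces, leaving EMA dynamics open. Ponce et al. (2025) showed that the update is in general not a gradient, which still allows its outcome to minimize some objective.

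Coupled EMA dynamics have been studied under symmetry or decoupling assumptions (Tian et al. 2021) and near collapse, where the predictor's scale decides which modes begin to grow (De Melo Costa et al. 2026). Exact regression on a frozen teacher is known to act as a power iteration (Dai et al. 2026; Berger and Jungers 2026). Latent prediction has been related to hidden Markov models (Huang 2026), and to belief states when rewards or observations are also predicted (Ni et al. 2024; Teoh et al. 2025).

On the negative side, the loss without stop-gradient penalizes unpredictable variance (Ni et al. 2024; Ren et al. 2026). Its minimizers can discard a signal when the data contain a slower distractor (Sobal et al. 2022; Chen 2026). The failure proved here needs no such distractor.

Our contributions are twofold:

1. We prove that self-distillation learns the Bayes filter, and more generally the filtered Koopman modes above a cutoff (Theorems 3.4 and 3.6). The analysis follows encoder, predictor and teacher from initialization for all time. The regimes may be hidden and their dynamics non-reversible.
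2. We prove that, on the same processes, regularized loss minimization with long contexts loses the regime, even with nonlinear predictors (Theorem 3.7). No criterion based on the law of the latent trajectory can distinguish the filter from noise (Theorem 3.8).

Section 2 sets up the model and Section 3 states the results. Section 4 gives an example and discusses limitations, and Section 5 concludes. Complete proofs are in Appendix A.

## 2 Theoretical Framework

### 2.1 JEPA Model and Idealized Loss

Let $(s_t)_{t\in\mathbb Z}$ be a stationary process in a Euclidean space. Its history $x_t=(\dots,s_{t-1},s_t)$ has law $\mu$. An encoder is a function $f\in L^2(\mu;\mathbb R^k)$. It has *memory $n$* if it depends only on the last $n$ observations. Given a predictor $g$ and a teacher $\bar f$, the loss is

$$L(f,g;\bar f)=\mathbb E\,\|g(f(x_t))-\bar f(x_{t+1})\|^2 .$$

The *idealized loss* is $L(f,g)=L(f,g;f)$. We use a prediction horizon of one step. A horizon $\Delta$ replaces the operators $\mathcal K$ and $P$ below by their $\Delta$-th powers.

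### 2.2 Koopman Operator and Training Dynamics

**Definition 2.1 (Koopman Operator).** For $\psi\in L^2(\mu)$, set $(\mathcal K\psi)(x)=\mathbb E[\psi(x_{t+1})\mid x_t=x]$.

By stationarity, $\mathcal K$ is a contraction. We regard $f$ and $\bar f$ as linear maps $\Phi,\Psi:\mathbb R^k\to L^2(\mu)$ whose columns are their components. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Hilbert–Schmidt norm.

For a linear predictor $g(z)=M^\top z$, the loss equals $\|\mathcal K\Psi-\Phi M\|_F^2$ plus a term that depends only on $\Psi$. As in Tang et al. (2023) and Arbel et al. (2026), the encoder is trained in function space. Simultaneous gradient flow on $L/2$, in training time $\tau$, reads

$$\dot\Phi=RM^\top,\qquad \dot M=\Phi^*R,\qquad R=\mathcal K\Psi-\Phi M. \tag{1}$$

We consider two teachers, both starting at $\Psi(0)=\Phi_0$:

- The **EMA teacher** with rate $\beta>0$ obeys $\dot\Psi=\beta(\Phi-\Psi)$.
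- The **periodic teacher** with period $T\ge1$ is $\Psi(\tau)=\Phi(jT)$ for $jT\le\tau<(j+1)T$.

## 3 Theoretical Justification for Filtering and Clustering

### 3.1 Switching Regimes and Filtered Observables

**Assumption 3.1 (Hidden Switching Regimes).** The regime $h_t\in\{1,\dots,r\}$ is a stationary Markov chain with transition matrix $P$ and strictly positive marginal $\pi$. Given the chain, the observations are independent and $s_t\sim\nu_{h_t}$. The laws $\nu_1,\dots,\nu_r$ are linearly independent.

The *Bayes filter* is the vector with entries $b_i(x)=\Pr(h_t=i\mid x_t=x)$. Write $b_v=v^\top b$ for $v\in\mathbb R^r$.

Fix a cutoff $m\in(0,1)$ that is not the modulus of an eigenvalue of $P$. Let $\rho_+$ be the smallest eigenvalue modulus above $m$, and $\rho_-$ the largest one below $m$, or zero if there is none. Let $\mathcal E_+\subseteq\mathbb R^r$ be the real spectral subspace of the eigenvalues with modulus above $m$. Put

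$$\mathcal V=\{b_v:v\in\mathcal E_+\},\qquad d=\dim\mathcal E_+ .$$

Thus $\mathcal V$ consists of the optimal estimates of the slow hidden modes.

**Lemma 3.2 (Properties of $b$ and $\mathcal V$).** *Under Assumption 3.1:*

*(a) The map $v\mapsto b_v$ is injective, and $\mathcal Kb_v=b_{Pv}$.*

*(b) If $\psi$ has memory $n$, then $\mathcal K^n\psi=b_w$, where $w_i=\mathbb E[\psi(x_{t+n})\mid h_t=i]$.*

*(c) For such $\psi$ there is a unique $\Pi\psi\in\mathcal V$ with $\|\mathcal K^j(\psi-\Pi\psi)\|=O(\rho^j)$ for every $\rho>\rho_-$. For each $n\ge1$, $\Pi$ is a bounded linear map from the functions of memory $n$ onto $\mathcal V$.*

*Proof Intuition.* After $n$ steps the window contains only new observations, and the past informs these only through $b$. This fact also underlies observable operator models (Jaeger 2000). See Appendix A.1.

Call $\Phi_0$ **admissible** if it has finite memory and $\Pi\Phi_0$ has rank $d$. For $k\ge d$, part (c) shows that the admissible encoders are open and dense among those of memory $n$. Independent Gaussian columns with full support in that space are admissible almost surely.

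We identify $\mathcal V$ with $\mathbb R^d$ through an orthonormal basis and write $K$ for the matrix of $\mathcal K|_{\mathcal V}$.

### 3.2 Self-Distillation and Koopman Modes

Assumption 3.1 is in force from now on. We first show that training erases everything outside $\mathcal V$.

**Lemma 3.3 (Forgetting).** *The matrix $C=MM^\top-\Phi^*\Phi$ is constant along (1). Suppose that $\Phi_0$ has finite memory and $C\succeq cI$ with $c>\rho_-^2$. Then the flow exists for all time and $\|\Phi\|_F^2\le\max(k,\|\Phi_0\|_F^2)$. Moreover, $\Phi=U+Z$ and $\Psi=W+\bar Z$, where $U$ and $W$ map into $\mathcal V$,*

$$\dot U=(KW-UM)M^\top,\qquad U(0)=W(0)=\Pi\Phi_0,$$

*and $W$ is obtained from $U$ by the teacher rule. The remainders decay:*

*(a) For the EMA teacher, $\|Z\|+\|\bar Z\|\le C_*e^{-\kappa\tau}$ with $\kappa>0$.*

*(b) For the periodic teacher, $\|Z\|\le C_*\vartheta^{\lfloor\tau/T\rfloor}$ with $\vartheta<1$.*

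*The rates depend only on the process, $c$ and $\beta$. The constant $C_*$ also depends on $\Phi_0$, and scales linearly with it.*

*Proof Intuition.* The conservation law keeps the singular values of $M$ at least $\sqrt c$. The student therefore damps the remainder faster than the teacher can restore it. See Appendix A.2.

The lemma still allows collapse or perpetual motion inside $\mathcal V$. Our main theorem excludes both.

**Theorem 3.4 (EMA Training Learns the Slow Koopman Modes).** *For every $d\ge1$ and $a\in(0,1]$ there is $\gamma_0(d,a)>0$ with the following property. Let $m=1-\gamma$ with $0<\gamma\le\gamma_0$. Suppose that $d$ eigenvalues of $P$, counted with multiplicity, satisfy*

$$\operatorname{Re}\lambda\ge m+a\gamma,\qquad |1-\lambda|\le\gamma/a, \tag{2}$$

*and that all others have modulus less than $m$. Take $k=d$, any $\beta>0$ and any admissible $\Phi^\circ$. Initialize with $M_0=mI$ and $\Phi_0=\varepsilon\Phi^\circ$.*

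*Then, for all sufficiently small $\varepsilon>0$, the encoder and the EMA teacher converge exponentially to a common limit $\Phi_\infty$ whose columns form a basis of $\mathcal V$. The predictor converges exponentially to $\Phi_\infty^{-1}\mathcal K\Phi_\infty$.*

The threshold $\gamma_0$ does not depend on the emission laws, the EMA rate or the memory of the initial encoder.

*Proof Intuition.* Write $K=mI+\gamma F$ and $S=UU^\top/\gamma$. On a slow time scale, training approximately follows the Riccati equation

$$S'=FS+SF^\top-S^2,$$

even when $F$ is not normal. The inverse $S^{-1}$ then obeys a stable linear equation, which prevents collapse. The difficulty is that modes grow at different exponential rates, so $U$ can become arbitrarily ill-conditioned as $\varepsilon\to0$. A small additive error could then destroy the weakest mode. We find coordinates in which the whole error is a small change of $F$. See Appendix A.3.

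**Corollary 3.5 (Bayes Filter and Sharp Cutoff).** *Train as in Theorem 3.4.*

*(a) Suppose that $1-P_{ii}\le\gamma/4$ for all $i$, that $\gamma\le\gamma_0(r,\frac12)$, and that $k=r$. Then, for some invertible matrix $\Theta$,*

$$f_\infty=\Theta b,\qquad g_\infty(z)=\Theta P^\top\Theta^{-1}z .$$

*(b) Let $Q$ be any Markov generator, and let $q>0$ be such that no eigenvalue of $Q$ has real part $-q$. Take $P=e^{\delta Q}$ and $m=e^{-\delta q}$. For all small $\delta>0$, the encoder learns exactly the filtered modes of $Q$ whose decay rate is below $q$, whatever their frequencies.*

*Proof.* In (a), Gershgorin's theorem gives $|1-\lambda|\le\gamma/2$ for every eigenvalue. So (2) holds with $a=\frac12$ and $d=r$, and Lemma 3.2(a) identifies the predictor.

In (b), let $\lambda=e^{\delta\zeta}$ for an eigenvalue $\zeta$ of $Q$. If $\operatorname{Re}\zeta<-q$, then $|\lambda|<m$. Otherwise, as $\delta\to0$, we have $(\operatorname{Re}\lambda-m)/\gamma\to1+\operatorname{Re}\zeta/q>0$ and $|1-\lambda|/\gamma\to|\zeta|/q$. Hence (2) holds with a fixed $a$. ∎

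With a periodic teacher, the assumptions of slowness, small initialization and matched dimension can all be removed.

**Theorem 3.6 (Periodic Teacher, Arbitrary Spectrum).** *Let $P$ and the cutoff be arbitrary. Let $k\ge d$, let $\Phi_0$ be admissible, and suppose that the spectrum of $C$ lies in $(\rho_-^2,\rho_+^2)$. Then there are $T_0,\alpha>0$ such that, for every $T\ge T_0$ and $j\ge0$,*

$$\Phi(jT)=U_j+Z_j,\qquad \alpha I\preceq U_jU_j^\top\preceq\alpha^{-1}I\ \text{ on }\mathcal V,\qquad \|Z_j\|\le C_*\vartheta^j .$$

*Proof Intuition.* Each period nearly solves a regression problem. Together with the conservation law, this gives a matrix inequality that propagates a lower bound on $U_jU_j^\top$. See Appendix A.4.

In particular, let $P$ be any invertible transition matrix and let $k\ge r$. Take any invertible $M_0$ with $\|M_0\|<\min|\lambda(P)|$ and a sufficiently small admissible encoder. After $j$ periods the encoder is $\Theta_jb$ plus a geometrically small error, where the $k\times r$ matrices $\Theta_j$ have uniformly bounded left inverses. The basis $\Theta_j$ may keep changing.

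### 3.3 JEPA Loss Minimization and Loss of the Regime

In this subsection we also assume that $P$ is irreducible and aperiodic and that the $\nu_i$ have no atoms. Consider

$$J(f,g)=L(f,g)+\mathcal R(\text{law of }f(x_t)).$$

Here $\mathcal R$ is any functional on laws with finite second moment that is bounded below and not identically $+\infty$. This covers whitening constraints and the penalties of VICReg and LeJEPA. The predictor ranges over any class of $\ell$-Lipschitz maps that contains the identity.

We measure the readable information about the regime by

$$\operatorname{dep}(f)=\sup_{i,\varphi}\big|\operatorname{Cov}\big(\varphi(f(x_t)),\mathbf 1\{h_t=i\}\big)\big|,$$

where $\varphi$ ranges over the 1-Lipschitz functions with $|\varphi|\le1$.

**Theorem 3.7 (Every Near-Minimizer Loses the Regime).** *Let $f_n$ have memory $n$, and let $J(f_n,g_n)$ be within $o(1)$ of the infimum over encoders of memory $n$. Then $L(f_n,g_n)\to0$ and $\operatorname{dep}(f_n)\to0$. The same holds for every minimizing sequence over encoders of unrestricted memory.*

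*Proof Intuition.* An encoder can hold one random value for most of a window. This realizes any embedding distribution with loss $O(1/n)$, so near-minimizers must have vanishing loss. Their output is then almost determined by the distant past, which says almost nothing about the present regime. See Appendix A.5.

One might hope that a contrastive, spectral or multi-step objective would single out the filter. The next result rules this out.

**Theorem 3.8 (Every Encoder Has an Uninformative Twin).** *For every encoder $f$ there is an encoder $\tilde f$ such that $(\tilde f(x_t))_{t\in\mathbb Z}$ has the same law as $(f(x_t))_{t\in\mathbb Z}$ and is independent of $(h_t)_{t\in\mathbb Z}$.*

*If $f$ has memory $n$, then for each $j$ there is an encoder of memory $n+j$ that is also independent of the regimes and differs from $\tilde f$ with probability $O(\varrho^j)$. Here $\varrho<1$ and the implied constant depend only on $P$.*

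*Proof Intuition.* The observations contain randomness that is independent of the regimes. The twin uses it to simulate a second copy of the process, and applies $f$ to the copy. See Appendix A.5.

Consequently, if a criterion depends only on the law of the latent trajectory and has a minimizer over all encoders, then it has a minimizer independent of the regimes. No continuity of the criterion is needed.

### 3.4 Implication for Latent Space Clustering

In Corollary 3.5(a), a history is embedded at $\sum_i b_i(x)\,\Theta e_i$. The embeddings lie in a simplex with one vertex per regime, and their barycentric coordinates are the exact posterior probabilities. Histories that identify their regime cluster near a vertex. Ambiguous histories lie between the clusters.

Suppose now that the emission laws are mutually singular. Then $b$ is the vector of regime indicators and has memory one. For $\psi$ of memory $n$,

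$$\mathcal K\psi(x_t)=\sum_{i,j}b_i(x_t)P_{ij}\int\psi(s_{t-n+2},\dots,s_t,s)\,\nu_j(ds),$$

so training never leaves the encoders of memory $n$. The positive and negative theorems then concern the same data and the same class of encoders. For every window length, self-distillation converges to exactly $r$ point clusters, one per regime. The near-minimizers lose these clusters as the window grows, even if $\mathcal R$ forces exactly the embedding distribution that self-distillation produces.

## 4 Example and Discussion

Let $h_t\in\{\pm1\}$ flip with probability $p$, and let $s_t=h_t(1+u_t)$ with $u_t$ independent and uniform on $[0,1]$. The regime is simply the sign of $s_t$. The unit-variance feature $h_t$ has loss at least $4p(1-p)$ under any predictor.

Transform $u_t$ into a standard Gaussian $\xi_t$ and set

$$f(x_t)=\sqrt{\tfrac{2}{n+1}}\,\sum_{j=1}^n\sin\!\Big(\frac{\pi j}{n+1}\Big)\,\xi_{t-j+1}.$$

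This feature is standard Gaussian and independent of the regimes. With the identity predictor its loss is $2-2\cos\frac{\pi}{n+1}\le\pi^2/(n+1)^2$. For $p=10^{-4}$ it beats the exact indicator at $n=157$, when more than 98% of windows contain no switch. So the indicator stops being a minimizer long before the limit in Theorem 3.7 is reached. Theorem 3.6 recovers it for every $n$, and so does Theorem 3.4 when $p$ is small enough.

The difference comes from the direction of time. The teacher enters (1) only through $\mathcal K$, which moves a feature's dependence toward recent observations. Differentiating the target also introduces $\mathcal K^*$, which is the delay $\psi(x_t)\mapsto\psi(x_{t-1})$. An encoder can then lower its loss by reporting old information. Stopping the gradient removes this incentive.

Several limitations remain.

- The positive results concern population gradient flow in function space with a linear predictor. When $b$ has infinite memory, they model encoders with unbounded context.
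- Theorem 3.4 requires $k=d$ and a cutoff near one. We do not compute $\gamma_0$, and the admissible size of $\varepsilon$ and the training time depend on the initial encoder.
- Finite memory at initialization matters. The indicators of the simulated chain in Appendix A.5 span another Koopman-invariant subspace, and so give uninformative equilibria of infinite memory.
- The negative results concern minimizers with a shared encoder and overlapping contexts. They do not cover early stopping, disjoint target windows, or losses that involve the raw observations.

## 5 Conclusion

On switching regimes, a self-distilled JEPA learns the Bayes filter and the transition law without reconstructing any observation. Its clusters are the confident posteriors, and the initial gain of its predictor decides which time scales it retains. Minimizing the idealized loss does not explain this outcome, and no penalty on the embedding distribution reproduces it at long contexts. Natural next steps are convergence with nonlinear predictors, EMA training with $k>d$, and finite-sample guarantees.

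## A Detailed Proofs for Section 3

Derivatives of norms are upper right Dini derivatives. A matrix with $d$ rows is regarded, when needed, as a map into $\mathcal V\subset L^2(\mu)$.

### A.1 Proof of Lemma 3.2 (Properties of $b$ and $\mathcal V$)

(a) Given $h_t$, the future regimes and observations are independent of $x_t$. Also, $x_{t+1}$ determines $x_t$. The tower property gives

$$\mathcal Kb_v(x_t)=\mathbb E[v_{h_{t+1}}\mid x_t]=\mathbb E[(Pv)_{h_t}\mid x_t]=b_{Pv}(x_t).$$

If $b_v=0$, then $\mathbb E[v_{h_t}\psi(s_t)]=0$ for every bounded $\psi$. Hence $\sum_i\pi_iv_i\nu_i=0$, and so $v=0$.

(b) We have $\mathcal K^n\psi(x_t)=\mathbb E[\psi(x_{t+n})\mid x_t]$, and $\psi(x_{t+n})$ depends only on $s_{t+1},\dots,s_{t+n}$. Conditioning on $h_t$ proves the claim.

(c) Split $w=w_++w_-$ along $\mathcal E_+$ and the complementary spectral subspace. Let $v\in\mathcal E_+$ solve $P^nv=w_+$, and put $\Pi\psi=b_v$. This is bounded and linear in $\psi$. For $j\ge n$,

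$$\mathcal K^j(\psi-\Pi\psi)=b_{P^{j-n}w_-},$$

which decays as claimed. No nonzero element of $\mathcal V$ decays this fast, so $\Pi\psi$ is unique.

Finally, let $v\in\mathcal E_+$. By linear independence there is a bounded function $\psi$ of $s_t$ with $\int\psi\,d\nu_i=v_i$ for all $i$. Taking $n=1$ gives $w=Pv$ and $\Pi\psi=b_v$. ∎

### A.2 Proof of Lemma 3.3 (Forgetting)

Both $MM^\top$ and $\Phi^*\Phi$ have derivative $\Phi^*RM^\top+MR^*\Phi$. So $C$ is constant and $MM^\top\succeq cI$. This balance law is standard (Du et al. 2018; Tian et al. 2021), as is its use for convergence rates in regression (Min et al. 2021).

Since $MM^\top\succeq\Phi^*\Phi$, we have $\|\Phi M\|_F^2\ge\|\Phi\|_F^4/k$. Therefore

$$\tfrac{d}{d\tau}\|\Phi\|_F^2=2\langle\mathcal K\Psi-\Phi M,\Phi M\rangle\le\|\Psi\|_F^2-\|\Phi\|_F^4/k .$$

The teacher is an average of earlier values of $\Phi$, so $\|\Phi\|_F^2$ cannot reach a new maximum above $k$. Thus $\Phi$, $\Psi$ and $M$ stay bounded, and the flow is global.

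Fix $\rho\in(\rho_-,\sqrt c)$. Following Rota (1960), define

$$|z|_\rho^2=\sum_{j\ge0}\rho^{-2j}\|\mathcal K^jz\|^2 .$$

The functions for which this is finite form a Hilbert space $\mathcal Z$, on which $\|z\|\le|z|_\rho$ and $|\mathcal Kz|_\rho\le\rho|z|_\rho$. By Lemma 3.2(c), the columns of $\Phi_0-\Pi\Phi_0$ lie in $\mathcal Z$.

For the given path $M(\cdot)$, the equations for $(\Phi,\Psi)$ are linear and well posed in each of $\mathcal V$, $\mathcal Z$ and $L^2(\mu)$. Let $(U,W)$ be the solution starting from $\Pi\Phi_0$, and $(Z,\bar Z)$ the solution starting from $\Phi_0-\Pi\Phi_0$. By uniqueness, they sum to $(\Phi,\Psi)$.

Put $y=|Z|_\rho^2$ and $\bar y=|\bar Z|_\rho^2$, summing over columns. Then

$$\dot y=2\langle\mathcal K\bar Z-ZM,ZM\rangle_\rho\le|\mathcal K\bar Z|_\rho^2-|ZM|_\rho^2\le\rho^2\bar y-cy .$$

For the EMA teacher, $\dot{\bar y}\le\beta(y-\bar y)$. Hence

$$\frac{d}{d\tau}\Big(y+\frac{c+\rho^2}{2\beta}\,\bar y\Big)\le-\frac{c-\rho^2}{2}\,(y+\bar y),$$

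which proves (a). For the periodic teacher and $0\le u\le T$,

$$y(jT+u)\le\big(e^{-cu}+(1-e^{-cu})\rho^2/c\big)\,y(jT).$$

The factor is at most one, decreases in $u$, and is less than one at $u=1$. This proves (b). ∎

### A.3 Proof of Theorem 3.4 (EMA Training Learns the Slow Koopman Modes)

All implied constants and numbered constants depend only on $d$ and $a$. We decrease $\gamma_0$ finitely many times, depending only on these. How small $\varepsilon$ must be may depend on all the data.

**Step 1: uniform control of $K$.** Write $I-K=K_s+K_a$ with $K_s$ symmetric and $K_a$ antisymmetric, and let $\delta=d\gamma/a$. Since $K$ is a contraction, $K_s\succeq0$. By (2),

$$\|K_s\|_F\le\operatorname{tr}K_s\le\delta,\qquad \big|\|K_s\|_F^2-\|K_a\|_F^2\big|=\big|\operatorname{tr}\big((I-K)^2\big)\big|\le\delta^2 .$$

Hence $\|I-K\|_F^2\le3\delta^2$. The matrix $F=(K-mI)/\gamma$ therefore lies in the compact set defined by

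$$\|F\|\le\Lambda:=1+2d/a,\qquad \operatorname{Re}\operatorname{spec}F\ge a .$$

Let $\Sigma\succ0$ solve $F\Sigma+\Sigma F^\top=I$. By compactness, $\Sigma$ and $\Sigma^{-1}$ are $O(1)$.

Suppose $\|\tilde F(\sigma)-F\|\le\eta_0$ for a small constant $\eta_0$. A row vector solving $y'=-y\tilde F$ then satisfies $(y\Sigma y^\top)'\le-\|y\|^2/2$, so it decays at a uniform exponential rate. By variation of constants, there are $C_0\ge1$ and $a_0>0$ such that every solution of $\Xi'=\Gamma(\sigma)-\tilde F^\top\Xi-\Xi\tilde F$ obeys

$$\|\Xi(\sigma)\|\le C_0\Big(e^{-a_0(\sigma-\sigma_1)}\|\Xi(\sigma_1)\|+\sup_{[\sigma_1,\sigma]}\|\Gamma\|\Big). \tag{3}$$

**Step 2: coordinates.** Put $\theta=\beta/(1+\beta)$. A prime denotes differentiation in the slow time $\sigma=\gamma\theta\tau$. While $U$ is invertible, define

$$S=UU^\top/\gamma,\qquad X=U^{-\top}(M-mI)U^{-1},\qquad D=(KW-UM)U^{-1},$$

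$$A=UMU^{-1}=mI+\gamma SX,\qquad B=UM^\top U^{-1}=mI+\gamma SX^\top,$$

$$H=(K-A)/\gamma=F-SX,\qquad N=D/(\gamma\theta),\qquad Y=N-H .$$

By Lemma 3.3, $\dot U=DBU$. Since $R=DU+\mathcal K\bar Z-ZM$, we also have $\dot M=U^\top(D+E)U$, where

$$E=(ZU^{-1})^*D+(I+ZU^{-1})^*(\mathcal K\bar ZU^{-1}-ZU^{-1}A). \tag{4}$$

Differentiating the definitions gives the exact equations

$$\dot S=DBS+S(DB)^\top,\qquad \dot X=D+E-(DB)^\top X-XDB, \tag{5}$$

$$\dot H=-DBSX-SD+SXDB-SE, \tag{6}$$

$$\dot D=\beta\gamma H-\beta D-DBA-\gamma S(D+E)-D^2B. \tag{7}$$

For (7) we used $K\dot W=\beta K(U-W)=\beta(\gamma H-D)U$. Dividing (7) by $\gamma\theta$ gives

$$\dot Y=-(1+\beta)Y+N(I-BA)-\gamma SN-DNB-SE/\theta-\dot H. \tag{8}$$

Multiplying the conservation law by $U^{-\top}$ on the left and $U^{-1}$ on the right gives

$$m(X+X^\top)+\gamma XSX^\top=(I+ZU^{-1})^*(I+ZU^{-1})-(\Phi_0U^{-1})^*(\Phi_0U^{-1}). \tag{9}$$

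Fix $c\in(\rho_-^2,m^2)$. For small $\varepsilon$ we have $C\succeq cI$. Lemma 3.3 provides $C_*,\kappa>0$, independent of $\varepsilon$, with

$$\|Z\|+\|\bar Z\|\le C_*\varepsilon e^{-\kappa\tau},\qquad \|\Phi_0\|\le C_*\varepsilon. \tag{10}$$

These two constants may depend on all the other data. Set $\omega=\gamma^2\theta/C_*$.

**Step 3: the initial phase.** Divide $U,W,Z,\bar Z$ by $\varepsilon$, and divide $M-mI$ by $\varepsilon^2$. The rescaled system has fixed initial data and a vector field polynomial in $\varepsilon$. Its solution is therefore continuous at $\varepsilon=0$, uniformly on bounded time intervals. Write $\hat U=U/\varepsilon$. Wherever $\hat U$ is invertible, the quantities of Step 2 and equations (4)–(8) extend to $\varepsilon=0$.

At $\varepsilon=0$ we have $S=0$, $A=B=mI$ and $H=F$. Equation (7) becomes

$$\dot D=\beta\gamma F-(\beta+m^2)D-mD^2,\qquad D(0)=\gamma F .$$

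If $2\Lambda\gamma<m^2$, then $\|D\|$ strictly decreases whenever it equals $2\Lambda\gamma$. Hence $\|D\|\le2\Lambda\gamma$. Since $\hat U(0)$ is invertible and $\dot{\hat U}=mD\hat U$, the matrix $\hat U$ remains invertible for all time.

Equation (8) now gives

$$\tfrac{d}{d\tau}\|Y\|\le-\|Y\|+O(\gamma)(1+\|Y\|).$$

So eventually $Y=O(\gamma)$, and $\tilde F=mN$ is within $\eta_0$ of $F$.

Apply (3) to $\Xi=\hat U^{-\top}\hat U^{-1}$, for which $\Gamma=0$. This shows that $\hat U^{-1}\to0$, and then $E\to0$ by (4) and (10). Apply (3) next to $X$, for which $\Gamma=N+E/(\gamma\theta)$. This gives $\limsup\|X\|\le C_0(\Lambda+1)$.

Let $C_1=C_0(\Lambda+2)$. By continuity, we can fix a large $\tau_1$ such that, for all small $\varepsilon>0$, at time $\tau_1$,

$$\|X\|<C_1,\quad \|S\|<1,\quad \|Y\|<\tfrac12\sqrt\gamma,\quad \|U^{-1}\|^2<\frac{\omega^2}{4C_0\varepsilon^2}. \tag{11}$$

**Step 4: no collapse.** Let $C_2=2C_0(C_1+\Lambda+1)$. Consider the maximal interval starting at $\tau_1$ on which

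$$\|X\|\le C_2,\quad \|S\|\le2\Lambda+3,\quad \|Y\|\le\sqrt\gamma,\quad \|U^{-1}\|\le\omega/\varepsilon. \tag{12}$$

On this interval $H$ and $N$ are $O(1)$, while $A$ and $B$ equal $I+O(\gamma)$. Equations (4), (9) and (10) give

$$E=O(\gamma^2\theta e^{-\kappa\tau}),\qquad X+X^\top=I+O(\gamma).$$

Both $N$ and $NB$ equal $F-SX+O(\sqrt\gamma)$. We now improve each bound in (12).

*The bound on $X$.* By (5),

$$X'=F-F^\top X-XF+(X+X^\top-I)SX+O(\sqrt\gamma).$$

The nonlinear term is $O(\gamma)$. So (3) gives $\|X\|\le C_0(C_1+\Lambda+1)=C_2/2$.

*The bound on $Y$.* By (6) and (8),

$$\dot Y=-(1+\beta)Y+O\big(\gamma\|N\|+\gamma^2e^{-\kappa\tau}\big). \tag{13}$$

Hence $\frac{d}{d\tau}\|Y\|\le-\|Y\|+O(\gamma)$, and $\|Y\|\le\sqrt\gamma/2$ persists.

*The bound on $S$.* Define

$$\tilde F=NB+SX-\tfrac12S(X+X^\top-I)=F+O(\sqrt\gamma).$$

Substituting in (5) gives the exact identities

$$S'=\tilde FS+S\tilde F^\top-S^2,\qquad (S^{-1})'=I-\tilde F^\top S^{-1}-S^{-1}\tilde F. \tag{14}$$

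Riccati equations of this type are classical in the study of Oja's flow (Yan et al. 1994). The first identity gives $\|S\|'\le2(\Lambda+1)\|S\|-\|S\|^2$, so $\|S\|\le2\Lambda+2$.

*The bound on $U^{-1}$.* Apply (3) to the second identity in (14) and use (11). For small $\varepsilon$,

$$\|U^{-1}\|^2=\frac{\|S^{-1}\|}{\gamma}\le\frac{\omega^2}{4\varepsilon^2}+\frac{C_0}{\gamma}\le\frac{\omega^2}{2\varepsilon^2}.$$

All four bounds have improved strictly, so (12) holds for all $\tau\ge\tau_1$. By (3) and (14), we also have $\|S^{-1}\|\le2C_0$ from some time on.

**Step 5: convergence.** We work after that time. Substitute $N=H+Y$ and $SX=F-H$ in (6). The terms quadratic in $H$ cancel, leaving

$$H'=(F-S)H-HF+O\big(\gamma\|H\|+\|Y\|+e^{-\kappa\tau}\big). \tag{15}$$

Define $v\ge0$ by $v^2=\operatorname{tr}(H^\top S^{-1}H\Sigma)$. Then $v$ and $\|H\|$ are comparable up to constants. By (14),

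$$(F-S)^\top S^{-1}+S^{-1}(F-S)+(S^{-1})'=-I+O(\sqrt\gamma)\preceq0 .$$

So the term $(F-S)H$ and the variation of $S^{-1}$ together make a nonpositive contribution to $(v^2)'$. The term $-HF$ contributes

$$-\operatorname{tr}\big(H^\top S^{-1}H(F\Sigma+\Sigma F^\top)\big)=-\operatorname{tr}(H^\top S^{-1}H)\le-v^2/\|\Sigma\| .$$

By (15) and (13), there are therefore $a_1,C_3>0$ with

$$v'\le-a_1v+C_3\|Y\|+O(e^{-\kappa\tau}),\qquad \gamma\theta\|Y\|'\le-\tfrac12\|Y\|+O(\gamma v+e^{-\kappa\tau}).$$

For small $\gamma_0$ these combine to give

$$\big(v+4C_3\gamma\theta\|Y\|\big)'\le-\tfrac12a_1v-C_3\|Y\|+O(e^{-\kappa\tau}).$$

Thus $H$, $Y$ and $D$ tend to zero exponentially. Since $\dot U=DBU$, the matrix $U$ converges exponentially. Its limit $U_\infty$ is invertible because $S^{-1}$ is bounded. Finally,

$$M=U^{-1}(K-\gamma H)U\to U_\infty^{-1}KU_\infty,\qquad W=K^{-1}(D+K-\gamma H)U\to U_\infty,$$

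both exponentially. Together with (10), this proves the theorem with $\Phi_\infty=U_\infty$. ∎

### A.4 Proof of Theorem 3.6 (Periodic Teacher, Arbitrary Spectrum)

Let $c$ and $c'$ be the smallest and largest eigenvalues of $C$. Constants in this proof are independent of $T\ge1$ and of $j$. Lemma 3.3 gives the decay of $Z_j$ and uniform bounds on $\Phi,\Psi,M,U,W$. It remains to bound $G_j=U_jU_j^\top$ from below.

Within a period the teacher is fixed. With $R_{\mathcal V}=KW-UM$, we have

$$\dot R=-RM^\top M-\Phi\Phi^*R,\qquad \dot R_{\mathcal V}=-R_{\mathcal V}M^\top M-U\Phi^*R .$$

Since $M$ is square, $M^\top M\succeq cI$. At time $u$ into the period, the first equation gives $R=O(e^{-cu})$. The second then gives $R_{\mathcal V}=O((1+u)e^{-cu})$. Writing $M_j=M(jT)$, we obtain

$$U_{j+1}M_{j+1}=KU_j+O(Te^{-cT}).$$

Multiply this identity by its transpose, and use

$$MM^\top=C+\Phi^*\Phi\preceq(c'+2\|Z\|^2)I+2U^\top U .$$

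With $p_j=c'+2\|Z_{j+1}\|^2$, the result is

$$p_jG_{j+1}+2G_{j+1}^2\succeq KG_jK^\top-O(Te^{-cT})\,I. \tag{16}$$

Choose $c'<c_1<c_2<c_3<\rho_+^2$. The series

$$G_*=\sum_{i\ge1}c_3^{\,i}K^{-i}(K^{-i})^\top$$

converges to a positive definite matrix with $KG_*K^\top\succeq c_3G_*$. If $G_j\succeq\alpha_jG_*$ with $\alpha_j>0$, then the right side of (16) dominates $c_2\alpha_jG_*$, provided $T$ exceeds a threshold determined by $\alpha_j$.

The matrix square root preserves the order $\succeq$ (Bhatia 1997, Chapter V). Completing the square shows that $pG+2G^2\succeq p\tilde G+2\tilde G^2$ implies $G\succeq\tilde G$, for $p\ge0$ and $G,\tilde G\succeq0$. Hence $G_{j+1}\succeq\alpha_{j+1}G_*$ whenever

$$\big(p_j+2\alpha_{j+1}\|G_*\|\big)\,\alpha_{j+1}\le c_2\alpha_j. \tag{17}$$

By Lemma 3.3(b), there are $\bar p\ge c_1$ and $j_0$, independent of $T$, such that $p_j\le\bar p$ for all $j$ and $p_j\le c_1$ for $j\ge j_0$. By admissibility, we can choose $\alpha_0>0$ with $G_0\succeq\alpha_0G_*$ and $2\alpha_0\|G_*\|\le c_2-c_1$. Set

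$$\alpha_{j+1}=\frac{c_2}{\bar p+c_2-c_1}\,\alpha_j\quad(j<j_0),\qquad \alpha_{j+1}=\alpha_j\quad(j\ge j_0).$$

This sequence is nonincreasing and satisfies (17). It takes only finitely many values, so a single threshold $T_0$ works for all $j$. By induction, $G_j\succeq\alpha_{j_0}G_*$ for every $j$. ∎

### A.5 Proofs of Theorems 3.7 and 3.8

**Noise independent of the regimes.** Lyapunov's (1940) theorem states that a finite-dimensional atomless vector measure has convex range. So every measurable set can be split into two parts of equal measure under all of $\nu_1,\dots,\nu_r$ at once. Repeated splitting defines the binary digits of a measurable function $u$ that is uniform on $[0,1]$ under every $\nu_i$.

Given the regime path, the variables $u_t=u(s_t)$ are independent and uniform. They therefore form an i.i.d. sequence independent of that path. By splitting digits, any finite collection of independent random vectors with prescribed laws can be generated measurably from one $u_t$.

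**Proof of Theorem 3.7.** We compare encoders that share an embedding law, a device also used by Chen (2026). Let $\nu$ be any law on $\mathbb R^k$ with finite total variance $\operatorname{Var}(\nu)$. From each $u_t$, generate a uniform priority and an independent mark with law $\nu$. Let $f(x_t)$ be the mark with the lowest priority among the last $n$ times. This is the winnowing rule of Schleimer et al. (2003).

The encoder $f$ has memory $n$ and law $\nu$. The selected time changes between $t$ and $t+1$ exactly when the lowest of the $n+1$ priorities involved is the first or the last. This has probability $2/(n+1)$, and the two marks are then independent. Hence

$$L(f,\mathrm{id})=\frac{4\operatorname{Var}(\nu)}{n+1}.$$

It follows that the infimum of $J$ over memory $n$ tends to $\inf\mathcal R$, which is also the infimum over all encoders. For either kind of sequence in the theorem,

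$$0\le L(f_n,g_n)\le J(f_n,g_n)-\inf\mathcal R\to0 .$$

Now let $f$ be any encoder, let $g$ be $\ell$-Lipschitz, and put $z_t=f(x_t)$. Write $g^{\circ j}$ for the $j$-th iterate. Stationarity and the triangle inequality give

$$\|z_t-g^{\circ j}(z_{t-j})\|_{L^2}\le(1+\ell+\dots+\ell^{j-1})\sqrt{L(f,g)}.$$

The variable $\zeta=\varphi(g^{\circ j}(z_{t-j}))$ is a function of $x_{t-j}$ bounded by one. By the Markov property,

$$\operatorname{Cov}(\zeta,\mathbf 1\{h_t=i\})=\mathbb E\big[\zeta\,\big((P^j)_{h_{t-j},\,i}-\pi_i\big)\big].$$

Since $\varphi$ is 1-Lipschitz, we conclude that for every $j$,

$$\operatorname{dep}(f)\le\max_{i',i}\big|(P^j)_{i'i}-\pi_i\big|+(1+\ell+\dots+\ell^{j-1})\sqrt{L(f,g)}.$$

Apply this to $(f_n,g_n)$. Let $n\to\infty$, and then let $j\to\infty$. ∎

**Proof of Theorem 3.8.** From $u_t$, generate mutually independent variables $\Gamma_t(i)\sim P(i,\cdot)$ and $\xi_t(i)\sim\nu_i$ for $1\le i\le r$. We use coupling from the past (Propp and Wilson 1996).

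Two trajectories driven by the random maps $\Gamma_t$ move independently until they meet, and coincide afterwards. Since $P$ is irreducible and aperiodic, any two meet within a bounded time with positive probability. Merging trajectories one pair at a time shows that a composition of some fixed number of maps is constant with positive probability. Disjoint blocks of maps are independent. Hence $\Gamma_t\circ\dots\circ\Gamma_{t-j+1}$ is constant except with probability $O(\varrho^j)$, for some $\varrho<1$.

Let $\tilde h_t$ be its eventual constant value as $j\to\infty$. This is a fixed measurable function of $(u_t,u_{t-1},\dots)$, and $\tilde h_t=\Gamma_t(\tilde h_{t-1})$. So $(\tilde h_t)$ is a stationary Markov chain with matrix $P$, independent of the variables $\xi$.

The sequence $\tilde s_t=\xi_t(\tilde h_t)$ therefore has the same law as $(s_t)$. It is a function of $(u_t)$, so it is independent of $(h_t)$. Its history $\tilde x_t$ is a fixed measurable function of $x_t$. The encoder $\tilde f(x_t)=f(\tilde x_t)$ has the required properties.

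If $f$ has memory $n$, start the simulated chain in state 1 at time $t-n-j$ instead. The resulting encoder has memory $n+j$ and still depends only on $(u_t)$. It agrees with $\tilde f$ whenever $\Gamma_{t-n}\circ\dots\circ\Gamma_{t-n-j+1}$ is constant, which fails with probability $O(\varrho^j)$. ∎
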